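\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[hmargin=1.2in,vmargin=1.2in]{geometry}

\title[A Quadratic Lower Bound for Singleton-Optimal LRCs]{A Quadratic Lower Bound on Maximum Lengths of Singleton-Optimal Locally Repairable Codes with $d=7$, $r\ge 6$ and $q$ Odd}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{open}{Open Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bo}{\mathbf{0}}
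\newcommand{\supp}{\mathrm{supp}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\PG}{\mathrm{PG}}

\begin{document}

\begin{abstract}
Liu, Wu, Xing and Yuan bounded the length of $q$-ary linear locally repairable codes that meet the Singleton-type bound, and asked for the true maximum when the minimum distance is $d=7$ and the locality is $r\ge 6$. For fixed $r$ their upper bound is $O(q^3)$, while the longest known codes have length $q^{2-o(1)}$. Those codes have parity-check matrices of Vandermonde type, and the $(6,3)$-theorem of Ruzsa and Szemer\'edi limits every code of that type to length $o(q^2)$.

In this paper we show that quadratic length is attained when $q$ is odd. For every odd prime power $q$ and every $r\ge 6$, we prove that Singleton-optimal codes of distance $7$ and locality $r$ exist for all lengths $2(r+1)\le n\le q^2/(r+1)^{140}$ with $n\not\equiv 1,\dots,6\pmod{r+1}$. The excluded residues are known to force $n=O(r)$. Thus, for fixed $r\ge 6$, the upper bound cannot be lowered to $o(q^2)$. Conversely, any family of such codes with $n/q^2\to\infty$ would give caps in $\PG(4,q)$ of a larger order of magnitude than all known ones.
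\end{abstract}

\maketitle

\section{Introduction}
In a distributed storage system, the most frequent failure is the loss of a single node, and one wants to rebuild that node after contacting only a few others. Locally repairable codes are designed for this task. A code has locality $r$ if each of its symbols can be computed from at most $r$ other symbols. All codes in this paper are linear, and an $[n,k,d;r]$-locally repairable code is one of length $n$, dimension $k$, minimum distance $d$ and locality $r$. Gopalan et al.\ \cite{GHSY12} proved that these parameters satisfy the Singleton-type bound
\begin{equation}\label{eq:singleton}
d\le n-k-\left\lceil\frac kr\right\rceil+2 .
\end{equation}
When equality holds, the code is said to be Singleton-optimal.

Nontrivial MDS codes over $\F_q$ are believed to have length at most $q+2$. Singleton-optimal locally repairable codes can be much longer, and the order of magnitude of their maximum length is unknown for most pairs $(d,r)$. The present paper concerns the case $d=7$ and $r\ge 6$. This is the smallest distance at which a construction has to exclude codewords spread over three recovery sets.

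\subsection{Known results}
Tamo and Barg \cite{TB14} constructed Singleton-optimal codes of length up to $q$. For fixed $d\ge5$ and $r\ge d-1$, Guruswami, Xing and Yuan \cite{GXY19} reached length $\Omega(q^{1+1/\lfloor (d-3)/2\rfloor})$. This is quadratic for $d=5,6$ (see \cite{Jin19,XY18} for explicit codes), but only $\Omega(q^{3/2})$ for $d=7$. They also proved the upper bound $O(q^3)$ for $d=7$ when $(r+1)|n$ and the recovery sets are disjoint. Liu, Wu, Xing and Yuan removed this constraint.

\begin{prop}[see {\cite[Theorems 3.12(v) and 1.4(iv)]{LWXY}}]\label{prop:LWXY}
Consider a $q$-ary Singleton-optimal $[n,k,7;r]$-locally repairable code with $r\ge 6$.
\begin{itemize}
\item[{\rm (i)}] If $k\equiv 0,-1,-2,-3$ or $-4\pmod r$, then $n=O(r)$.
\item[{\rm (ii)}] If $r=o(n)$, then $n=O(q^3)$.
\end{itemize}
\end{prop}

Determining the maximum length for $d=7$ and $r\ge6$ is part of Open Problem 3 of \cite{LWXY}. To our knowledge, the best lower bound so far is the following one of Xing and Yuan; see \cite{FZ} for a recent account of the literature.

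\begin{prop}[see {\cite[Theorem 1.1]{XY18}}]\label{prop:XY}
For every fixed $r\ge 6$, there are $q$-ary Singleton-optimal $[n,k,7;r]$-locally repairable codes with $n=q^{2-o(1)}$.
\end{prop}

The $o(1)$ cannot be removed within their construction. The codes in \cite{XY18} are of \emph{Vandermonde type}: the $i$-th recovery set is labelled by a set $A_i\subseteq\F_q$ of size $r+1$, its symbols sum to zero, and the five remaining checks have the column $(\alpha,\alpha^2,\dots,\alpha^5)^T$ at the position $\alpha\in A_i$. By \cite[Theorem 3.1]{XY18}, distance $7$ requires that any two of the $A_i$ cover at least $2r+1$ elements and any three cover at least $3r+1$. Keep three elements of each $A_i$. This gives distinct triples on $q$ points, any three of which cover at least seven points. The $(6,3)$-theorem of Ruzsa and Szemer\'edi \cite{RS78} states that such a system has $o(q^2)$ triples. Hence, for fixed $r$, all codes of Vandermonde type with distance $7$ have length $o(q^2)$.

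\subsection{Our results and comparison}
One may therefore ask whether Proposition \ref{prop:LWXY}(ii) can be improved all the way to $n=o(q^2)$. Our main result shows that it cannot.

\begin{theorem}[see Theorem \ref{thm:lower}]\label{thm:A}
Let $q$ be an odd prime power and let $r\ge 6$. If
\[
2(r+1)\le n\le \frac{q^2}{(r+1)^{140}}\qquad\mbox{and}\qquad n\not\equiv 1,2,\dots,6\pmod{r+1},
\]
then there is a $q$-ary Singleton-optimal $[n,k,7;r]$-locally repairable code with disjoint recovery sets.
\end{theorem}

The locality may grow with $q$ here. We have not tried to optimize the exponent $140$. The residues of $n$ allowed in Theorem \ref{thm:A} correspond exactly to the residues of $k$ that Proposition \ref{prop:LWXY}(i) leaves open (see Remark \ref{rmk:residues}). So no residue class can be added to that proposition.

Our second result describes what a further improvement would require. Let $m_2(4,q)$ denote the largest size of a cap in $\PG(4,q)$. The reduction to a code of distance $4$ behind it comes from the proof of \cite[Theorem 3.9]{LWXY}. We only count more carefully, which gains a factor of order $r$.

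\begin{theorem}[see Theorem \ref{thm:upper}]\label{thm:B}
For every prime power $q$ and every $r\ge6$, the length of a $q$-ary Singleton-optimal $[n,k,7;r]$-locally repairable code satisfies
\[
n\le \frac4r\, m_2(4,q)+24(r+1).
\]
\end{theorem}

The largest known caps in $\PG(4,q)$ have $\Theta(q^2)$ points, while the best upper bound is of order $q^3$ \cite{BE00,BE11}. For fixed $r$ and odd $q$, the order of magnitude in Theorem \ref{thm:A} is therefore optimal unless $m_2(4,q)/q^2$ is unbounded. We do not decide whether this ratio is bounded, so the problem of \cite{LWXY} is not completely solved. Table I compares the bounds.

{\footnotesize
\begin{center}
Table I\\ Bounds on the maximum length for $d=7$ and fixed $r\ge 6$\\ \smallskip
\begin{tabular}{|c|c|c|c|}\hline\hline
Type & Reference & Field size & Bound\\ \hline
lower bound & \cite{GXY19} & all $q$ & $\Omega(q^{3/2})$\\ \hline
lower bound & \cite{XY18} & all $q$ & $q^{2-o(1)}$\\ \hline
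upper bound, Vandermonde type only & \cite{XY18,RS78} & all $q$ & $o(q^2)$\\ \hline
{\bf lower bound} & {\bf Theorem \ref{thm:A}} & {\bf odd $q$} & $\boldsymbol{\Omega(q^2)}$\\ \hline
upper bound & \cite{LWXY}, Theorem \ref{thm:B} & all $q$ & $O(m_2(4,q))$, hence $O(q^3)$\\ \hline\hline
\end{tabular}
\end{center}
}
\medskip

Let us indicate how the $(6,3)$-theorem is avoided. We label each recovery set by one element $u\in\F_{q^2}$. A codeword of weight $6$ on three recovery sets leads to a linear equation
\[
\psi_1u_1+\psi_2u_2+\psi_3u_3=\beta,\qquad \psi_1+\psi_2+\psi_3=0,
\]
taken from a list whose size is bounded in terms of $r$. The equations with $\beta\ne0$ are avoided by keeping one class of a suitable colouring of $\F_{q^2}$. For those with $\beta=0$, which include the triangles, our last parity check supplies an additional quadratic equation. We arrange that all $\psi_i$ are squares, and then the two equations together force $u_1=u_2=u_3$.

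Several ingredients are classical. The quadratic check is modelled on the elliptic quadric, used as a cap by Bose \cite{Bose}. Colourings that exclude inhomogeneous equations go back to Rado \cite{Rado} and Straus \cite{Straus}. Our set with square differences is obtained by inversion from the Paley graph cliques of Baker et al.\ \cite{BEHW}. Quadratic non-residues have also been used to exclude short cycles from hypergraphs, following a method of Ruzsa; see \cite{HTT}.

Our proof needs $q$ to be odd, and it does not cover $d=8$, where \cite{XY18} also gives length $q^{2-o(1)}$. This leaves the following question.

\begin{open}
For fixed $r\ge d-1$, are there Singleton-optimal locally repairable codes of length $\Omega(q^2)$ when $d=7$ and $q$ is even, or when $d=8$?
\end{open}

\subsection{Organization of the paper}
Section 2 collects the facts that we need. Section 3 gives the construction and proves Theorem \ref{thm:A}. Section 4 proves Theorem \ref{thm:B}.

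\section{Preliminaries}
Throughout, $r\ge 6$ and we abbreviate $R=r+1$. We write $[n]=\{1,\dots,n\}$, and denote the support and the Hamming weight of a vector $\bc$ by $\supp(\bc)$ and $\wt(\bc)$.

\subsection{Notations and results for fields, graphs and caps}

\begin{lemma}\label{lem:tau}
Let $q$ be odd. Then
\begin{itemize}
\item[{\rm (i)}] every element of $\F_q^*$ is a square in $\F_{q^2}$;
\item[{\rm (ii)}] there is a surjective $\F_q$-linear map $\tau:\F_{q^2}\to\F_q$ such that $\tau(y)\ne0$ for every nonzero square $y\in\F_{q^2}$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\alpha\in\F_q^*$ we have $\alpha^{(q^2-1)/2}=(\alpha^{q-1})^{(q+1)/2}=1$, which gives (i). For (ii), take a non-square $\eta\in\F_{q^2}$ and a linear map $\tau$ with kernel $\F_q\eta$. By (i), all nonzero elements of this kernel are non-squares.
\end{proof}

We use Tur\'an's theorem in the following form (see \cite{AS}).

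\begin{lemma}[Tur\'an]\label{lem:turan}
A graph with $N$ vertices and average degree at most $\Delta$ has an independent set of size at least $N/(\Delta+1)$.
\end{lemma}

\begin{defn}
A cap in the projective space $\PG(4,q)$ is a set of points of which no three are collinear. Its largest possible size is denoted by $m_2(4,q)$.
\end{defn}

Thus a family of vectors in $\F_q^5$, any three or fewer of which are linearly independent, has at most $m_2(4,q)$ members. Counting the lines through one point of a cap gives $m_2(4,q)\le q^3+q^2+q+2$.

\subsection{Notations and results for locally repairable codes}
For linear codes, locality can be defined through the dual code \cite{GXY19}.

\begin{defn}
A linear code $\mC\subseteq\F_q^n$ has locality $r$ if each $i\in[n]$ lies in the support of a word of $\mC^\perp$ of weight at most $r+1$. These supports are called recovery sets. If some of them partition $[n]$, we say that $\mC$ has disjoint recovery sets.
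\end{defn}

As in \cite{GXY19,Jin19,XY18}, we work with parity-check matrices of the form
\begin{equation}\label{eq:H}
H=\left(\begin{array}{c|c|c|c}
\mathbf{1}&\bo&\cdots&\bo\\
\bo&\mathbf{1}&\cdots&\bo\\
\vdots&\vdots&\ddots&\vdots\\
\bo&\bo&\cdots&\mathbf{1}\\ \hline
B_1&B_2&\cdots&B_\ell
\end{array}\right),
\end{equation}
where $\mathbf{1}$ is the all-one row of length $R$ and each $B_i$ is a $5\times R$ matrix over $\F_q$. We call the $\ell$ groups of columns \emph{blocks}.

\begin{lemma}\label{lem:optimal}
Let $\ell\ge2$, and suppose that any six columns of the matrix \eqref{eq:H} are linearly independent. Then, for every $5\le s\le r-1$, there is a $q$-ary Singleton-optimal $[\ell R-(s-5),\,\ell r-s,\,7;\,r]$-locally repairable code with disjoint recovery sets.
\end{lemma}
\begin{proof}
Delete $s-5$ columns of the last block, and take the kernel of the remaining matrix. This code has length $n=\ell R-(s-5)$ and distance $d\ge7$, and its blocks are disjoint recovery sets. Its dimension satisfies $k\ge n-\ell-5=\ell r-s$. Since $s<r$, we have $\lceil k/r\rceil\ge\ell$. Now \eqref{eq:singleton} gives
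\[
7\le d\le n-k-\left\lceil\frac kr\right\rceil+2\le n-(\ell r-s)-\ell+2=7,
\]
so equality holds throughout.
\end{proof}

\begin{rmk}\label{rmk:residues}
Take any Singleton-optimal $[n,k,7;r]$-locally repairable code and write $k=\kappa r-s$ with $0\le s\le r-1$. Equality in \eqref{eq:singleton} means that
\begin{equation}\label{eq:param}
n-k=\kappa+5,\qquad n=\kappa R+5-s .
\end{equation}
The values $0\le s\le4$ give $n\equiv1,\dots,5\pmod R$, and then $n=O(r)$ by Proposition \ref{prop:LWXY}(i). The residue $n\equiv6\pmod R$ never occurs. The values $5\le s\le r-1$ give all the other residues of $n$.
\end{rmk}

\section{Lower bound for odd $q$}
Throughout this section $q$ is odd and $q\ge R^6$. Fix a map $\tau$ as in Lemma \ref{lem:tau} and an element $\theta\in\F_{q^2}\setminus\F_q$ with $\theta^2\in\F_q$. Using the basis $1,\theta$, we identify $\F_{q^2}\times\F_{q^2}\times\F_q$ with $\F_q^5$. We first describe the parity-check matrix.

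\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
Choose $x_a,w_a\in\F_{q^2}$ and $z_a\in\F_q$ for $a\in[R]$. For $u\in\F_{q^2}$, let $B(u)$ be the $5\times R$ matrix whose $a$-th column is
\[
\big(x_a,\ \ ux_a+w_a,\ \ \tau(u^2x_a)+z_a\big)^T .
\]
For a set $U\subseteq\F_{q^2}$, let $H_U$ be the matrix \eqref{eq:H} built from the matrices $B(u)$, $u\in U$. Let $\mC_U$ be the code with parity-check matrix $H_U$.
\end{minipage}}
\medskip

Put $V=\{\bc\in\F_q^R:\ c_1+\dots+c_R=0\}$. For $\bc\in V$, write
\[
x(\bc)=\sum_a c_ax_a,\qquad w(\bc)=\sum_a c_aw_a,\qquad z(\bc)=\sum_a c_az_a .
\]
The codewords of $\mC_U$ are the families $(\bc_u)_{u\in U}$ of vectors of $V$ such that
\begin{align}
\sum_{u\in U}x(\bc_u)&=0,\label{eq:c1}\\
\sum_{u\in U}\big(u\,x(\bc_u)+w(\bc_u)\big)&=0,\label{eq:c2}\\
\sum_{u\in U}\big(\tau(u^2x(\bc_u))+z(\bc_u)\big)&=0.\label{eq:c3}
\end{align}
A codeword \emph{meets} the block $u$ if $\bc_u\ne\bo$. Nonzero vectors of $V$ have weight at least $2$, so a codeword of weight at most $6$ meets at most three blocks.

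\subsection{Choice of the parameters}
We begin with a colouring of $\F_{q^2}$ under which certain sums are confined to a small set.

\begin{lemma}\label{lem:colour}
There are a set $T\subseteq\F_q$ with $|T|\ge R^3$, a set $Z\subseteq\F_{q^2}$ with $|Z|\le 2q^2/R^6$, and a colouring of $\F_{q^2}$ with at most $R^{135}$ colours, such that $Z$ contains every sum of at most $64$ terms of the form
\begin{equation}\label{eq:term}
\pm\,\mu\,\theta^j(u-u').
\end{equation}
Here, in each term, $\mu$ is a product of at most five elements of $T$ (repetitions allowed), $0\le j\le4$, and $u,u'$ have the same colour.
\end{lemma}
\begin{proof}
Let $p$ be the characteristic and let $\Tr:\F_{q^2}\to\F_p$ be the trace.

{\it Case 1:} $p\ge R^6$. Put $T=\{1,2,\dots,R^3\}\subseteq\F_p$. For $y\in\F_{q^2}$, let $\langle y\rangle\in\{0,\dots,p-1\}$ be the integer representing $\Tr(y)$. Colour $u$ by the five integers
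\[
\left\lfloor R^{24}\langle\theta^ju\rangle/p\right\rfloor,\qquad 0\le j\le4 .
\]
This uses at most $R^{120}$ colours. If $u,u'$ have the same colour, then $|\langle\theta^ju\rangle-\langle\theta^ju'\rangle|<p/R^{24}$. Moreover, $\mu$ is represented by a positive integer not exceeding $R^{15}$. So the trace of a term \eqref{eq:term} is represented by an integer of absolute value less than $p/R^9$.

Let $Z$ consist of the elements whose trace is represented by an integer of absolute value less than $64p/R^9$. Then $Z$ contains the required sums. As the trace takes each value equally often and $R\ge7$, we get
\[
\frac{|Z|}{q^2}\le\frac{128}{R^9}+\frac1p\le\frac2{R^6}.
\]

{\it Case 2:} $p<R^6$. Write $\F_q=\F_p(\gamma)$. Let $e$ and $f$ be the least integers with $p^e\ge R^3$ and $p^f\ge R^6$. Since $q\ge R^6$, we have $e\le f\le[\F_q:\F_p]$. Let $T$ be the $\F_p$-span of $1,\gamma,\dots,\gamma^{e-1}$, and put
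\[
Z=\{y\in\F_{q^2}:\ \Tr(\gamma^iy)=0\mbox{ for }0\le i<f\}.
\]
Then $|T|=p^e\ge R^3$, and $Z$ is an additive group of size $q^2/p^f\le q^2/R^6$. Colour $u$ by the values
\[
\Tr(\gamma^i\theta^ju),\qquad 0\le i<f+5(e-1),\quad 0\le j\le4 .
\]
The number of colours is at most
\[
\big(p\cdot p^{f-1}\cdot p^{5(e-1)}\big)^5\le\big(R^6\cdot R^6\cdot R^{15}\big)^5=R^{135}.
\]
Each $\mu$ lies in the $\F_p$-span of $1,\gamma,\dots,\gamma^{5(e-1)}$. Hence every term \eqref{eq:term} lies in $Z$, and so does every sum of such terms.
\end{proof}

We fix $T$, $Z$ and the colouring, and turn to the elements $x_a$.

\begin{lemma}\label{lem:x}
There are $t_1,\dots,t_R\in T$ such that the elements $x_a=1/(t_a+\theta)$ have the following properties:
\begin{itemize}
\item[{\rm (i)}] $x_a-x_b$ is a nonzero square in $\F_{q^2}$ whenever $a\ne b$;
\item[{\rm (ii)}] $x_a-x_b$ and $x_{a'}-x_{b'}$ are linearly independent over $\F_q$ whenever $\{a,b\}$ and $\{a',b'\}$ are different $2$-subsets of $[R]$.
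\end{itemize}
\end{lemma}
\begin{proof}
There is a subset $T'\subseteq T$ of size at least $R^3/2$ such that the elements $t+\theta$, $t\in T'$, are all squares or all non-squares. Let $g(t)$ be the class of $t+\theta$ in the group $\F_{q^2}^*/\F_q^*$. The map $g$ is injective on $\F_q$.

We pick the $t_a$ from $T'$ one at a time. Given $t_1,\dots,t_m$ with $m<R$, choose $t_{m+1}\in T'$ with
\[
g(t_{m+1})\ne g(t_a)g(t_b)g(t_c)^{-1}\qquad\mbox{for all }a,b,c\in[m].
\]
This is possible, since at most $\binom{m+1}2m<R^3/2$ values are forbidden. Taking $a=b=c$ shows that the $t_a$ are distinct. By induction on $m$, the products $g(t_a)g(t_b)$ are different for different $2$-subsets $\{a,b\}$. Now
\begin{equation}\label{eq:diff}
x_a-x_b=\frac{t_b-t_a}{(t_a+\theta)(t_b+\theta)} .
\end{equation}
The numerator is a square by Lemma \ref{lem:tau}(i), and the denominator is a square by the choice of $T'$. This proves (i). The class of \eqref{eq:diff} in $\F_{q^2}^*/\F_q^*$ is $(g(t_a)g(t_b))^{-1}$, which proves (ii).
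\end{proof}

We fix these $x_a$. For $S\subseteq[R]$, let $V_S$ be the space of vectors of $V$ with support in $S$. If $S=\{a,b,c\}$ has three elements, then $x_a-x_c$ and $x_b-x_c$ form a basis of $\F_{q^2}$ over $\F_q$. Therefore
\begin{equation}\label{eq:iso}
x:V_S\to\F_{q^2}\ \mbox{ is bijective whenever }|S|=3 .
\end{equation}

\begin{defn}
A \emph{relation} is a triple $(\bc_1,\bc_2,\bc_3)$ of vectors of weight $2$ in $V$ with $x(\bc_1)+x(\bc_2)+x(\bc_3)=0$. It is \emph{closed} if $\bc_1+\bc_2+\bc_3=\bo$, and \emph{open} otherwise.
\end{defn}

The remaining parameters $w_a,z_a$ take care of single blocks and of open relations.

\begin{lemma}\label{lem:wz}
The elements $w_a\in\F_{q^2}$ and $z_a\in\F_q$ can be chosen so that
\begin{itemize}
\item[{\rm (i)}] no nonzero $\bc\in V$ of weight at most $6$ satisfies $x(\bc)=w(\bc)=z(\bc)=0$;
\item[{\rm (ii)}] for every open relation $(\bc_1,\bc_2,\bc_3)$ and all $u_1,u_2,u_3\in\F_{q^2}$ of the same colour,
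\[
\sum_{i=1}^3\big(u_i\,x(\bc_i)+w(\bc_i)\big)\ne0 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
We proceed in three steps.

{\it Step 1: counting open relations.} Suppose that two vectors of a relation have the same support $\{a,b\}$. Then the image of the third vector under $x$ is a nonzero element of $\F_q(x_a-x_b)$. By Lemma \ref{lem:x}(ii), its support is also $\{a,b\}$. The sum of the three vectors then has weight at most $2$ and lies in the kernel of $x$, so it is $\bo$ by \eqref{eq:iso}.

Hence an open relation has three different supports $\{a_i,b_i\}$, $i=1,2,3$. The three elements $x_{a_i}-x_{b_i}$ span a space of dimension $2$ over $\F_q$, so the supports determine the relation up to a common factor in $\F_q^*$. Statement (ii) is unaffected by scaling or reordering a relation. Up to these operations, the number of open relations is at most
\[
\binom{\binom R2}{3}\le\frac{R^6}{48}.
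\]

{\it Step 2: choosing representatives.} Consider an open relation with supports $\{a_i,b_i\}$. Put
\[
\sigma_i=t_{a_i}+t_{b_i},\qquad \rho_i=t_{a_i}t_{b_i}+\theta^2,\qquad \pi_i=(t_{a_i}-\theta)(t_{b_i}-\theta)=\rho_i-\sigma_i\theta .
\]
Since $(t+\theta)(t-\theta)\in\F_q^*$ for $t\in\F_q$, formula \eqref{eq:diff} shows that $x(\bc_i)\in\F_q^*\pi_i$. Define
\[
D_1=\sigma_2\rho_3-\sigma_3\rho_2,\qquad D_2=\sigma_3\rho_1-\sigma_1\rho_3,\qquad D_3=\sigma_1\rho_2-\sigma_2\rho_1 .
\]
These lie in $\F_q^*$, because the $\pi_i$ are pairwise independent. We have $\sum_iD_i\sigma_i=\sum_iD_i\rho_i=0$, and so $\sum_iD_i\pi_i=0$. We may thus scale the relation so that $x(\bc_i)=D_i\pi_i$ for all $i$. Fix one such representative for each class of open relations counted in Step 1.

On expanding, $D_i$ has $8$ monomials and $\pi_i$ has $4$. So $x(\bc_i)$ is a sum of $32$ monomials $\pm\mu\theta^j$, where $0\le j\le4$ and $\mu$ is a product of $5-j$ elements of $T$. For $u_1,u_2,u_3$ of the same colour, Lemma \ref{lem:colour} now gives
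\begin{equation}\label{eq:inZ}
\sum_{i=1}^3u_i\,x(\bc_i)=(u_1-u_3)\,x(\bc_1)+(u_2-u_3)\,x(\bc_2)\in Z .
\end{equation}

{\it Step 3: a random choice.} Choose all $w_a$ and $z_a$ independently and uniformly. By \eqref{eq:inZ}, statement (ii) holds if $-w(\bc_1+\bc_2+\bc_3)\notin Z$ for each representative. As $\bc_1+\bc_2+\bc_3\ne\bo$, this element is uniformly distributed in $\F_{q^2}$. So (ii) fails with probability at most $\frac{R^6}{48}\cdot\frac2{R^6}=\frac1{24}$.

For (i), let $|S|=6$. The space $V_S$ has dimension $5$, and $x$ maps it onto $\F_{q^2}$ by \eqref{eq:iso}. Up to scaling, the kernel therefore has $q^2+q+1$ nonzero vectors $\bc$. Each of them satisfies $w(\bc)=z(\bc)=0$ with probability $q^{-3}$. So (i) fails with probability at most
\[
\binom R6\frac{q^2+q+1}{q^3}\le\frac{R^6}{720}\cdot\frac3q\le\frac1{240}.
\]
The two probabilities sum to less than $1$, and the lemma follows.
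\end{proof}

\subsection{Codewords meeting two or three blocks}
From now on $w_a$ and $z_a$ are fixed as in Lemma \ref{lem:wz}. The next lemma is the place where the quadratic check is essential.

\begin{lemma}\label{lem:three}
If all elements of $U$ have the same colour, then no codeword of $\mC_U$ of weight at most $6$ meets three blocks.
\end{lemma}
\begin{proof}
Suppose that such a codeword has the nonzero parts $\bc_1,\bc_2,\bc_3$ in the distinct blocks $u_1,u_2,u_3$. Each part has weight $2$, so by \eqref{eq:c1} they form a relation. By \eqref{eq:c2} and Lemma \ref{lem:wz}(ii), this relation is closed. Hence $\sum_iw(\bc_i)=0$ and $\sum_iz(\bc_i)=0$. With $\psi_i=x(\bc_i)$, equations \eqref{eq:c1}--\eqref{eq:c3} become
\begin{equation}\label{eq:closed}
\sum_{i=1}^3\psi_i=0,\qquad \sum_{i=1}^3\psi_iu_i=0,\qquad \tau\Big(\sum_{i=1}^3\psi_iu_i^2\Big)=0 .
\end{equation}
Put $v_i=u_i-u_3$. The first two equations give $v_2=-\psi_1v_1/\psi_2$ and
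\[
\sum_{i=1}^3\psi_iu_i^2=\psi_1v_1^2+\psi_2v_2^2=\frac{\psi_1(\psi_1+\psi_2)}{\psi_2}\,v_1^2=-\frac{\psi_1\psi_3}{\psi_2}\,v_1^2 .
\]
Each $\psi_i$ is an element of $\F_q^*$ times a difference $x_a-x_b$. By Lemmas \ref{lem:tau}(i) and \ref{lem:x}(i), the elements $-1,\psi_1,\psi_2,\psi_3$ are all nonzero squares. Since $v_1\ne0$, the sum $\sum_i\psi_iu_i^2$ is a nonzero square too. By Lemma \ref{lem:tau}(ii), this contradicts the last equation of \eqref{eq:closed}.
\end{proof}

Codewords of weight at most $6$ on two blocks may exist, but only for few pairs of blocks. Let $\Gamma$ be the graph with vertex set $\F_{q^2}$ in which distinct $u,u'$ are adjacent if $\mC_{\{u,u'\}}$ has a codeword of weight at most $6$ meeting both blocks.

\begin{lemma}\label{lem:two}
The graph $\Gamma$ has an independent set of size at least $q^2/R^6$.
\end{lemma}
\begin{proof}
Let $u,u'$ be adjacent, and let $(\bc,\bc')$ be a codeword that shows this. One of $\bc,\bc'$ has weight at most $3$. By \eqref{eq:c1} and \eqref{eq:iso}, the element $\psi=x(\bc)=-x(\bc')$ is nonzero. Put $W=w(\bc+\bc')$. Equation \eqref{eq:c2} reads $(u-u')\psi=-W$, so $W\ne0$. Substituting this in \eqref{eq:c3}, we obtain
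\[
u-u'=-W/\psi,\qquad \tau\big((u+u')W\big)=z(\bc+\bc') .
\]
Thus $(\bc,\bc')$ determines $u-u'$ and leaves $q$ values for $u+u'$. As $q$ is odd, it accounts for at most $q$ ordered pairs $(u,u')$. Its nonzero scalar multiples account for the same pairs.

It remains to count the possible $(\bc,\bc')$. Enlarge their supports to sets $S,S'\subseteq[R]$ whose sizes are $(2,4)$, $(3,3)$ or $(4,2)$. The number of choices for $(S,S')$ is
\[
2\binom R2\binom R4+\binom R3^2\le\frac{5R^6}{72}.
\]
The space $V_S\times V_{S'}$ has dimension $4$. By \eqref{eq:iso}, the map $(\bc,\bc')\mapsto x(\bc)+x(\bc')$ sends it onto $\F_{q^2}$. So the kernel has $q+1$ nonzero vectors up to scaling.

Altogether there are at most $\frac5{72}R^6q(q+1)$ ordered pairs of adjacent vertices. The average degree of $\Gamma$ is then at most $\frac5{72}R^6(1+\frac1q)\le R^6-1$, and Lemma \ref{lem:turan} applies.
\end{proof}

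\subsection{Lower bound on code length}

\begin{theorem}\label{thm:lower}
Let $q$ be an odd prime power and $r\ge6$. Suppose that $2R\le n\le q^2/R^{140}$ and $n\not\equiv1,\dots,6\pmod R$. Then there is a $q$-ary Singleton-optimal $[n,\,n-\lceil n/R\rceil-5,\,7;\,r]$-locally repairable code with disjoint recovery sets.
\end{theorem}
\begin{proof}
The hypothesis gives $q^2\ge R^{141}$, so the assumption $q\ge R^6$ of this section holds. Put $\ell=\lceil n/R\rceil\ge2$. By the condition on the residue of $n$, we have $n=\ell R-(s-5)$ for some $5\le s\le r-1$.

Take the independent set of Lemma \ref{lem:two} and keep its largest colour class. By Lemma \ref{lem:colour}, this class has at least $q^2/R^{141}\ge n/R$ elements. It therefore contains a set $U$ of size $\ell$.

Suppose that $\mC_U$ has a nonzero codeword of weight at most $6$. It meets one, two or three blocks. One block is impossible by Lemma \ref{lem:wz}(i). Two blocks are impossible because $U$ is independent in $\Gamma$. Three blocks are impossible by Lemma \ref{lem:three}. Hence any six columns of $H_U$ are linearly independent. Lemma \ref{lem:optimal} gives the desired code, of dimension $\ell r-s=n-\ell-5$.
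\end{proof}

\begin{rmk}
Theorem \ref{thm:lower} includes lengths divisible by $r+1$. The quadratic lower bound thus holds both in the constrained setting of \cite{GXY19,XY18} and in the unconstrained setting of \cite{LWXY}. For even $q$ every element of $\F_{q^2}$ is a square, so no map $\tau$ as in Lemma \ref{lem:tau} exists and the proof of Lemma \ref{lem:three} breaks down.
\end{rmk}

\section{Upper bound in terms of caps}
In this section $q$ is any prime power. We assume neither that $(r+1)|n$ nor that the recovery sets are disjoint. The argument follows the proof of \cite[Theorem 3.9]{LWXY}. That proof takes differences of columns along a star in each recovery set, and we use a complete bipartite graph instead.

\begin{theorem}\label{thm:upper}
Let $r\ge6$ and let $\mC$ be a $q$-ary Singleton-optimal $[n,k,7;r]$-locally repairable code. Then $n\le\frac4r\,m_2(4,q)+24R$.
\end{theorem}
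\begin{proof}
Write $k=\kappa r-s$ as in Remark \ref{rmk:residues}. Select words $\bv_1,\dots,\bv_\ell\in\mC^\perp$ of weight at most $R$, each covering a coordinate missed by the earlier ones, until all of $[n]$ is covered. They are linearly independent, so they form the first $\ell$ rows of an $(n-k)\times n$ parity-check matrix $H$. By \eqref{eq:param},
\[
\kappa-1<\frac nR\le\ell\le n-k=\kappa+5 .
\]
Hence $H$ has at most five further rows, and $\ell R-n\le5r+s<6r$.

Let $I_i$ be the set of coordinates covered by $\bv_i$ and by no other $\bv_j$. Every coordinate outside these sets is covered at least twice, so $\ell R\ge2n-\sum_i|I_i|$. It follows that
\begin{equation}\label{eq:defect}
\sum_{i=1}^\ell(R-|I_i|)\le2(\ell R-n)<12r .
\end{equation}

Scale the columns of $H$ so that $\bv_i$ equals $1$ on $I_i$. Split each $I_i$ into two parts whose sizes differ by at most one, and join every element of one part to every element of the other. This defines a bipartite graph on $[n]$ with $M=\sum_i\lfloor|I_i|^2/4\rfloor$ edges. To each edge attach the difference of the two columns at its ends. This difference vanishes in the first $\ell$ rows, so we may regard it as a vector of $\F_q^5$.

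Suppose that three or fewer of these vectors were linearly dependent. The edges with nonzero coefficients contain no cycle, since the graph is bipartite. Some coordinate therefore lies on exactly one of them. We would get a nontrivial dependence among at most six columns of $H$, contrary to $d=7$. Consequently $M\le m_2(4,q)$.

Finally, $4\lfloor a^2/4\rfloor\ge a^2-1\ge R^2-1-2R(R-a)$ for every integer $a$. Using \eqref{eq:defect}, $R^2-1\ge rR$ and $\ell R\ge n$, we obtain
\[
4\,m_2(4,q)\ge4M\ge\ell(R^2-1)-24rR\ge rn-24rR .
\]
Dividing by $r$ gives the result.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together give the following.

\begin{cor}
Fix $r\ge6$, and let $n_{\max}(q)$ be the maximum length of a $q$-ary Singleton-optimal locally repairable code of distance $7$ and locality $r$. As $q\to\infty$ through odd prime powers,
\[
n_{\max}(q)=\Omega(q^2)\qquad\mbox{and}\qquad n_{\max}(q)=O\big(m_2(4,q)\big).
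\]
In particular, if $m_2(4,q)=O(q^2)$ for odd $q$, then $n_{\max}(q)=\Theta(q^2)$ for odd $q$.
\end{cor}

\begin{thebibliography}{99}

\bibitem{AS} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem{BEHW} R. D. Baker, G. L. Ebert, J. Hemmeter and A. Woldar, Maximal cliques in the Paley graph of square order, \emph{J. Statist. Plann. Inference} 56 (1996), 33--38.

\bibitem{BE00} J. Bierbrauer and Y. Edel, A family of caps in projective 4-space in odd characteristic, \emph{Finite Fields Appl.} 6 (2000), 283--293.

\bibitem{BE11} J. Bierbrauer and Y. Edel, Large caps in projective Galois spaces, in \emph{Current Research Topics in Galois Geometry}, Nova Science, 2011.

\bibitem{Bose} R. C. Bose, Mathematical theory of the symmetrical factorial design, \emph{Sankhy\=a} 8 (1947), 107--166.

\bibitem{FZ} W. Fang and H. Zhang, How long can cyclic Singleton-optimal locally repairable codes be?, arXiv:2612.45106.

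\bibitem{GHSY12} P. Gopalan, C. Huang, H. Simitci and S. Yekhanin, On the locality of codeword symbols, \emph{IEEE Trans. Inf. Theory} 58 (2012), 6925--6934.

\bibitem{GXY19} V. Guruswami, C. Xing and C. Yuan, How long can optimal locally repairable codes be?, \emph{IEEE Trans. Inf. Theory} 65 (2019), 3662--3670.

\bibitem{HTT} K. Haymaker, M. Tait and C. Timmons, Hypergraphs of girth 5 and 6 and coding theory, arXiv:2404.01839.

\bibitem{Jin19} L. Jin, Explicit construction of optimal locally recoverable codes of distance 5 and 6 via binary constant weight codes, \emph{IEEE Trans. Inf. Theory} 65 (2019), 4658--4663.

\bibitem{LWXY} S. Liu, T. Wu, C. Xing and C. Yuan, Upper bounds on maximum lengths of Singleton-optimal locally repairable codes, arXiv:2207.05417.

\bibitem{Rado} R. Rado, Studien zur Kombinatorik, \emph{Math. Z.} 36 (1933).

\bibitem{RS78} I. Z. Ruzsa and E. Szemer\'edi, Triple systems with no six points carrying three triangles, in \emph{Combinatorics (Keszthely, 1976)}, Colloq. Math. Soc. J\'anos Bolyai 18, North-Holland, 1978, 939--945.

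\bibitem{Straus} E. G. Straus, A combinatorial theorem in group theory, \emph{Math. Comp.} 29 (1975), 303--309.

\bibitem{TB14} I. Tamo and A. Barg, A family of optimal locally recoverable codes, \emph{IEEE Trans. Inf. Theory} 60 (2014), 4661--4676.

\bibitem{XY18} C. Xing and C. Yuan, Construction of optimal locally recoverable codes and connection with hypergraph, arXiv:1811.09142.

\end{thebibliography}

\end{document}
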